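# Error-feedback with rate-distortion codes: optimal convergence without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-feedback lets distributed SGD use lossy codes whose distortion is controlled only on average. Adikari and Draper proved convergence for such codes assuming a smooth objective, bounded mean-squared distortion, and no momentum. In this paper we relax all three requirements. We keep their workers, with any momentum parameter and any predictor, and redesign the master. The quantization error needs only a first moment, and the gradient needs only bounded variation on balls of one radius. This covers smooth, Hölder-smooth and Lipschitz objectives. We determine the number of iterations needed to reach a stationary point up to a universal constant, with a converse that applies to every randomized master. For smooth objectives, the mean error replaces the root-mean-square error in the best known bound. For Lipschitz objectives, distortion enters the leading term of the rate, and we identify the level up to which compression is free.

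## I. Introduction

Communication often limits the speed of distributed training, so workers compress their updates before sending them to a master. Error-feedback adds each quantization error to the next update, which stops the errors from accumulating. Rate-distortion codes suit this task, but they promise only a small expected error.

Adikari and Draper [1] analyzed such codes. Consider $n$ workers, an $L$-smooth objective with initial gap $\Delta$, gradient variance $\sigma^2$, and mean-squared distortion $D$. Their Theorem 1 and Corollary 1 give

$$
\mathbb E\Big[\min_{t<T}\|\nabla f(w_t)\|^2\Big]=\mathcal O\Big(\frac{L\Delta+\sigma^2/n}{\sqrt T}+\frac{L\Delta+D}{T^{3/4}}\Big).\tag{1}
$$

Three features of practical systems fall outside this result. Their predictors are designed for momentum, whose analysis they leave open. Networks with ReLU units have no useful smoothness constant. Finally, a code that occasionally overloads can have a very large $D$ although its mean error is small. We treat all three together and find the best possible rate.

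### A. Related work

Error-feedback was brought to SGD in [2], and a general analysis appears in [3]. For smooth objectives and mean-squared distortion $D$, the best guarantee we know is

$$
\mathcal O\Big(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L\Delta\sqrt D}{T}\Big)^{2/3}+\frac{L\Delta}{T}\Big).\tag{2}
$$

It follows by tuning the step size in the analyses of [4], [5]. Momentum variants are analyzed in [6], [7], also under smoothness. For contractive compressors, [8] gives nearly optimal methods and lower bounds for zero-respecting algorithms. We share two ideas with [8]: holding the iterate for several rounds, and using the compressor in a lower bound to conceal a coordinate.

Without smoothness, the usual goal is Goldstein stationarity [9]. For uncompressed gradients, the online-to-nonconvex conversion of [10] needs $\mathcal O(\delta^{-1}\epsilon^{-3})$ queries. Kornowski [11] proved that this is optimal even for exact gradients, and we claim no novelty for that special case of our converse. Our function class is that of Diakonikolas and Guzmán [12]. Compression has been studied for decentralized subgradient methods [13] and online convex optimization [14]. We know of no earlier rate for nonsmooth nonconvex objectives under a distortion constraint.

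### B. Contributions

Let $\kappa$ bound the mean norm of the quantization error. Under the assumptions of [1] we may take $\kappa=\sqrt D$, but $\kappa$ can be much smaller. An error of size $A$ that occurs with probability $p$ gives $\kappa=pA$ and $\sqrt D=\sqrt p\,A$.

First, we prove a convergence bound that needs neither smoothness nor a finite $D$, and that allows any momentum parameter $\beta$. Second, we prove that its joint dependence on all parameters is optimal. Table I summarizes two consequences, with $\tau=\beta/(1-\beta)$.

**Table I. Compression terms in the bound on the squared stationarity measure.**

| Result | Objective | Error moment | Compression terms |
|---|---|---|---|
| [1] | $L$-smooth | second | $(L\Delta+D)T^{-3/4}$ |
| [4], [5] | $L$-smooth | second | $(L\Delta\sqrt D/T)^{2/3}$ |
| Corollary 1 | $L$-smooth | first | $(L\Delta\kappa/T)^{2/3}+(L\Delta\sqrt{\tau\kappa}/T)^{4/5}$ |
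| Corollary 2 | $G$-Lipschitz | first | $\big(\Delta(G\kappa+G^{3/2}\sqrt{\tau\kappa})/(\delta T)\big)^{2/3}$ |

Our upper bounds are for a new master, not for the SGD update in [1]. Their universal constants are large and have not been optimized.

### C. Outline

Sec. II describes the system and Sec. III designs the master. Sec. IV states the results and Sec. V concludes. The proofs are in the appendix.

### D. Notation

We write $\|x\|$ for the Euclidean norm, $x[j]$ for the $j$th entry of $x$, and $[N]=\{1,\dots,N\}$. The Goldstein measure of stationarity is

$$
\|\nabla f(w)\|_\delta=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(x):\|x-w\|\le\delta\}\big).
$$

## II. System model

### A. Worker-side operations

In iteration $t\ge0$, worker $i\in[n]$ computes a stochastic gradient $g_t^i$ at $w_t\in\mathbb R^d$ and sets

$$
\begin{aligned}
v_t^i&=\beta v_{t-1}^i+(1-\beta)g_t^i, & u_t^i&=v_t^i+e_{t-1}^i-\hat r_t^i,\\
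\tilde u_t^i&=Q(u_t^i), & e_t^i&=u_t^i-\tilde u_t^i,\qquad \tilde r_t^i=\tilde u_t^i+\hat r_t^i .
\end{aligned}\tag{3}
$$

Here $0\le\beta<1$ and $v_{-1}^i=e_{-1}^i=\hat r_0^i=0$. The prediction $\hat r_t^i$ is a fixed function of $\tilde r_0^i,\dots,\tilde r_{t-1}^i$. The code $Q$ may be randomized and may depend on the past.

These are the workers of [1] with unit feedback gain, as in their theorem. We keep them fixed throughout. If workers could freely amplify the input of $Q$, a bound on distortion alone would impose no constraint.

### B. Master-side operations

A *master* is any rule, possibly randomized, that chooses $w_{t+1}$ from the messages $\tilde u_s^i$ with $s\le t$. It can compute each $\tilde r_t^i$ by running the predictor. A symbol without a worker index denotes the average over workers. By (3), whatever the predictor,

$$
\tilde r_t=v_t+e_{t-1}-e_t .
$$

## III. Designing the master

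### A. Recovering the gradient sum

Since $g_t=v_t+\tau(v_t-v_{t-1})$, the master can form

$$
\tilde S_t:=\sum_{s\le t}\tilde r_s+\tau\tilde r_t=\sum_{s\le t}g_s-e_t-\tau(e_t-e_{t-1}).\tag{4}
$$

It therefore knows the sum of all past gradients, up to an error that does not grow with $t$. The last term is large when $\beta$ is close to one, but it telescopes when summed over consecutive iterations. For this reason the master holds $w_t$ fixed during *frames* of $b$ iterations.

### B. Choosing the iterates

Algorithm 1 applies dual averaging [15] to these sums, within the conversion of [10]. Sampling the gradient at a random point of each step is due to [9].

**Algorithm 1: one run with parameters $(\delta,\omega,K,M,b)$.**

Set $x_0=w_0$, $\eta=\delta/K$ and $\lambda=\omega\sqrt K$. Repeat the following *epoch* $M$ times, where $I_k$ denotes the iterations in frame $k$ of the epoch.

1. Broadcast $x_0$ throughout frame $0$, and set $Y_0=0$.
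2. For $k=1,\dots,K$, set
$$p_k=\frac{Y_{k-1}}{\sqrt{\lambda^2+\|Y_{k-1}\|^2}},\qquad x_k=x_{k-1}-\eta p_k .$$
Draw one point uniformly from the segment $[x_{k-1},x_k]$ and broadcast it throughout frame $k$. Then set
$$Y_k=b^{-2}\Big(\sum_{t\in I_k}\tilde S_t-\sum_{t\in I_0}\tilde S_t\Big).$$
3. Use $x_K$ as the next $x_0$.

With only a first moment of the error, a rare event can spoil a whole run. The master therefore performs several runs in succession, each starting from $w_0$. Later runs aim at coarser accuracy and tolerate larger errors. Their parameters are given in (9). The workers are never reset.

## IV. Convergence analysis

We make three assumptions.

- **(A1)** The function $f$ is differentiable, $f(w_0)-\inf f\le\Delta$, and $\|\nabla f(x)-\nabla f(y)\|\le\omega$ whenever $\|x-y\|\le\delta$.
- **(A2)** Given $w_t$ and the entire past, the $g_t^i$ are independent across workers, with mean $\nabla f(w_t)$ and variance at most $\sigma^2$.
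- **(A3)** The averaged error satisfies $\mathbb E\|e_t\|\le\kappa$ for every $t$.

As in [1], the expectation in (A3) includes the randomness of the inputs that the code receives. The errors may be biased and arbitrarily correlated. Note that (A1) implies

$$
\|\nabla f(w)\|_\delta\le\|\nabla f(w)\|\le\|\nabla f(w)\|_\delta+\omega .\tag{5}
$$

Define

$$
b^*=\max\Big\{1,\ \frac{\sigma^2}{n\omega^2},\ \frac\kappa\omega,\ \sqrt{\frac{\tau\kappa}{\omega}}\Big\},
\qquad
T^*(\epsilon)=\frac{\Delta\,\omega^2}{\delta\,\epsilon^3}\,b^* .
$$

**Theorem 1.** *There is a universal constant $C$ such that the following holds for $0<\epsilon\le\omega$. Under (A1)–(A3), for every $\beta$ and every predictor, the master of Sec. III satisfies*

$$
\mathbb E\Big[\min_{t<T}\|\nabla f(w_t)\|_\delta^2\Big]\le\epsilon^2\qquad\text{whenever } T\ge C\,T^*(\epsilon).
$$

To compare with (1) and (2), suppose that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for some $\nu\in(0,1]$. Then (A1) holds with $\omega=\epsilon$ and $\delta=(\epsilon/L)^{1/\nu}$. Applying (5) and solving $T=CT^*(\epsilon)$ for $\epsilon$ gives a bound on the ordinary gradient.

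**Corollary 1.** *For such $f$, with $A=\Delta L^{1/\nu}/T$,*

$$
\mathbb E\Big[\min_{t<T}\|\nabla f(w_t)\|^2\Big]=\mathcal O\Big(\big(\tfrac{A\sigma^2}{n}\big)^{\frac{2\nu}{1+3\nu}}+(A\kappa)^{\frac{2\nu}{1+2\nu}}+(A\sqrt{\tau\kappa})^{\frac{4\nu}{2+3\nu}}+A^{\frac{2\nu}{1+\nu}}\Big).
$$

The setting of [1] is $\nu=1$ and $\beta=0$. There Corollary 1 gives (2) with $\kappa$ in place of $\sqrt D$. It bounds the squared gradient even if $D$ is infinite.

For a $G$-Lipschitz objective we take $\omega=2G$. Accuracies $\epsilon>2G$ are then trivial, and we obtain the following.

**Corollary 2.** *If $f$ is differentiable and $G$-Lipschitz, then for every $\delta>0$,*

$$
\mathbb E\Big[\min_{t<T}\|\nabla f(w_t)\|_\delta^2\Big]=\mathcal O\bigg(\Big[\frac{\Delta}{\delta T}\Big(G^2+\frac{\sigma^2}{n}+G\kappa+G^{3/2}\sqrt{\tau\kappa}\Big)\Big]^{2/3}\bigg).
$$

Our next theorem shows that no master improves on Theorem 1.

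**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $\omega\ge2400\epsilon$, $\Delta\ge480000\,\delta\epsilon$ and $1\le T\le c\,T^*(\epsilon)$. There is a dimension $d$ such that, for every predictor and every master, some objective, stochastic gradients and code satisfy (A1), (A2) and $\|e_t^i\|\le\kappa$ surely, while*

$$
\Pr\Big[\min_{t<T}\|\nabla f(w_t)\|_\delta\ge2\epsilon\Big]\ge\tfrac12 .
$$

*The code does not depend on the objective and may be known to the master. The objective satisfies $\|\nabla f\|\le\omega/2+2\sqrt{\Delta\epsilon/\delta}$. If $\omega=2400\epsilon$, it is also $(7\epsilon/\delta)$-smooth.*

Thus the optimal number of iterations is $\Theta(T^*(\epsilon))$. The same holds under a mean-squared constraint $D=\kappa^2$, because the errors in Theorem 2 are bounded surely.

Taking $\omega=2400\epsilon$ and $\delta=7\epsilon/L$ shows that Corollary 1 is optimal for $\nu=1$ when $\epsilon^2$ is below a constant multiple of $L\Delta$. Taking $\omega=G$ shows that Corollary 2 is optimal, within the range of Theorem 2, when $16\Delta\epsilon\le G^2\delta$. This includes all sufficiently small $\epsilon$.

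The two cases behave differently. For smooth objectives with $\sigma>0$, the effect of a fixed distortion vanishes from the leading term, as [1] concluded. For Lipschitz objectives it does not. With $\beta=0$, compression preserves the order of the uncompressed complexity exactly when $\kappa=\mathcal O(G+\sigma^2/(nG))$.

## V. Conclusions and future work

We have determined, up to a universal constant, the iteration complexity of error-feedback workers under an expected distortion constraint. The result allows momentum and prediction, and needs neither smoothness nor a second moment of the error.

Several questions remain. Our master uses the problem parameters, and an adaptive version would be more practical. The code in our converse has memory. We remove this memory in one important case at the end of the appendix, but not in general. We also do not know whether error moments of order below one suffice.

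## Appendix: Proofs of analytical results

### A. Analysis of one run

Let $\mathcal H$ be the history before the run, and let $\bar\kappa=\kappa(1/b+\tau/b^2)$. Write $W\preceq s$ if $|W|\le s(X+X')$ for nonnegative random variables $X,X'$, determined by the end of the run, with

$$
\mathbb E[X^2\mid\mathcal H]\le\omega^2,\qquad \mathbb E X'\le\bar\kappa .
$$

By Minkowski's inequality, $W_1\preceq s_1$ and $W_2\preceq s_2$ imply $W_1+W_2\preceq s_1+s_2$.

**Lemma 1.** *Assume (A1)–(A3), $K\ge4$ and $b\ge\sigma^2/(n\omega^2)$. Then the iterates of the run satisfy*

$$
\min_t\|\nabla f(w_t)\|_\delta\le\frac{2\Delta}{M\delta}+W,\qquad W\preceq\frac{900}{\sqrt K}.
$$

*Proof.* Fix an epoch. Its points lie on a path of length at most $K\eta=\delta$, so any two of their gradients differ by at most $\omega$.

Let $\nabla_k$ be the true gradient in frame $k$, and let $g_{k,1},\dots,g_{k,b}$ be the values of $g_t$ in that frame. Put

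$$
\bar g_k=\frac1b\sum_{l=1}^bg_{k,l},\qquad \xi_k=\bar g_k-\nabla_k,\qquad Z_k=\sum_{j=1}^k\bar g_j,\qquad \bar\nabla=\frac1K\sum_{k=1}^K\nabla_k .
$$

The $\xi_k$ are martingale differences with conditional second moment at most $\sigma^2/(nb)\le\omega^2$. Also $\|\nabla f(x_0)\|_\delta\le\|\bar\nabla\|$.

Summing (4) over a frame gives $Y_k=Z_k+E_k$, where

$$
E_k=-\frac{b-1}{2b}(\nabla_k-\nabla_0)-(\xi_k'-\xi_0')-(\zeta_k-\zeta_0),
$$

$$
\xi_k'=\frac1{b^2}\sum_{l=1}^b(l-1)(g_{k,l}-\nabla_k),\qquad
\zeta_k=\frac1{b^2}\sum_{t\in I_k}\big(e_t+\tau(e_t-e_{t-1})\big).
$$

The first term of $E_k$ has norm at most $\omega/2$, and $\mathbb E[\|\xi_k'\|^2\mid\mathcal H]\le\omega^2/3$. Telescoping gives $\mathbb E\|\zeta_k\|\le2\bar\kappa$. Hence

$$
\|E_k\|\preceq4 .\tag{6}
$$

We claim that

$$
\frac K2\|\bar\nabla\|\le\frac{f(x_0)-f(x_K)}{\eta}+W_0,\qquad W_0\preceq428\sqrt K .\tag{7}
$$

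Let $a=\nabla f(x_0)$. We distinguish two cases, and in each we implicitly multiply all random terms by its indicator. The case is determined at the start of the epoch, so martingale differences remain martingale differences.

*Case 1: $\|a\|\le22\omega$.* Here $\|\nabla_k\|\le23\omega$, and $\bar g_k$ has conditional second moment at most $530\omega^2$.

Let $\phi(y)=\sqrt{\lambda^2+\|y\|^2}$, so that $p_k=\nabla\phi(Y_{k-1})$. The function $\phi$ is convex, $1$-Lipschitz and $(1/\lambda)$-smooth. Therefore

$$
B_k:=\phi(Z_k)-\phi(Z_{k-1})-\langle\nabla\phi(Z_{k-1}),\bar g_k\rangle
$$

satisfies $0\le B_k\le\min\{\|\bar g_k\|^2/(2\lambda),\,2\|\bar g_k\|\}$. The conditional means of the $B_k$ sum to at most $265\omega\sqrt K$. Their centered versions have conditional second moment at most $2120\omega^2$. Thus $\sum_kB_k\preceq312\sqrt K$.

Next, define

$$
m_k=\langle p_k,\nabla_k\rangle-\frac{f(x_{k-1})-f(x_k)}\eta
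=\Big\langle p_k,\ \nabla_k-\int_0^1\nabla f(x_{k-1}-s\eta p_k)\,ds\Big\rangle .
$$

The integral formula is valid because (A1) makes $f$ locally Lipschitz. Since the query point is uniform on the segment, the $m_k$ are martingale differences, and $|m_k|\le\omega$.

We have $K\|\bar\nabla\|\le\phi(Z_K)+\|\sum_k\xi_k\|$ and $\|\nabla\phi(Z_{k-1})-p_k\|\le\|E_{k-1}\|/\lambda$. Expanding $\phi(Z_K)$ from $\phi(Z_0)=\lambda$ gives

$$
\begin{aligned}
K\|\bar\nabla\|\le{}&\frac{f(x_0)-f(x_K)}\eta+\lambda+\Big\|\sum_k\xi_k\Big\|+\sum_km_k+\sum_k\langle\nabla\phi(Z_{k-1}),\xi_k\rangle\\
&+\sum_kB_k+\frac{23\omega}{\lambda}\sum_k\|E_{k-1}\| .
\end{aligned}
$$

The term $\lambda$ and the three martingale terms are each $\preceq\sqrt K$. By (6), the last term is $\preceq92\sqrt K$. The total remainder is $\preceq408\sqrt K$.

*Case 2: $\|a\|>22\omega$.* For $k\ge1$ let $\Lambda_k=\|\sum_{j=1}^k\xi_j\|+\|E_k\|$. Then $\Lambda_k\preceq5\sqrt k$ and $\|Y_k-ka\|\le k\omega+\Lambda_k$. Since $\langle p_{k+1},Y_k\rangle\ge\|Y_k\|-\lambda$ and $\|p_{k+1}\|\le1$,

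$$
k\langle p_{k+1},a\rangle\ge k\|a\|-\lambda-2(k\omega+\Lambda_k).
$$

All gradients along the step are within $\omega$ of $a$. Hence, for $1\le k<K$,

$$
\frac{f(x_k)-f(x_{k+1})}\eta\ge\|a\|-3\omega-\frac{\lambda+2\Lambda_k}{k}.
$$

Sum over $k$, using $x_1=x_0$, $K-1\ge3K/4$ and $\sum_{k<K}k^{-1}\le\sum_{k<K}k^{-1/2}\le2\sqrt K$. We obtain

$$
\frac{f(x_0)-f(x_K)}\eta+2\sum_{k=1}^{K-1}\frac{\Lambda_k}k\ \ge\ K\Big(\frac34\|a\|-5\omega\Big)\ \ge\ \frac K2(\|a\|+\omega)\ \ge\ \frac K2\|\bar\nabla\| .\tag{8}
$$

The remainder in (8) is $\preceq20\sqrt K$. Adding the two cases proves (7).

Finally, average (7) over the $M$ epochs and divide by $K/2$. The function values telescope to at most $\Delta$, and the point $x_0$ of each epoch is one of the $w_t$. ∎

### B. Proof of Theorem 1

Suppose first that $\omega/\epsilon$ is a power of two. For $j\ge0$ set

$$
\begin{gathered}
\epsilon_j=2^j\epsilon,\qquad \omega_j=\max\{\omega,\epsilon_j\},\qquad \delta_j=\delta\,\frac{\omega_j}\omega,\\
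K_j=\frac{4\omega_j^2}{\epsilon_j^2},\qquad M_j=\Big\lceil\frac{\Delta}{\delta_j\epsilon_j}\Big\rceil,\qquad b_j=6^j\frac{\omega}{\omega_j}\lceil b^*\rceil .
\end{gathered}\tag{9}
$$

The ratio $\omega_j/\omega$ is an integer dividing $2^j$. Thus $b_j$ is an integer with $b_j\ge b^*$. Subdividing segments shows that (A1) holds with $(\delta_j,\omega_j)$.

Let $J$ be the least $j$ with $\delta_j\epsilon_j\ge\Delta$. The master performs the runs $(\delta_j,\omega_j,K_j,M_j,b_j)$ for $j=0,\dots,J-1$, and then idles. The runs have total length

$$
\sum_{j<J}M_j(K_j+1)b_j\le20\,T^*(\epsilon)\sum_{j\ge0}(3/4)^j=80\,T^*(\epsilon).
$$

For every $w$ and $j$,

$$
\|\nabla f(w)\|_\delta\le\|\nabla f(w)\|_{\delta_j}+\epsilon_j .\tag{10}
$$

Indeed, either $\delta_j=\delta$, or $\omega_j=\epsilon_j$ and (5) applies at radius $\delta_j$.

Let $\Gamma=\min_{t<T}\|\nabla f(w_t)\|_\delta$, where $T\ge80T^*(\epsilon)$. For $j<J$, Lemma 1 and (10) give

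$$
\Gamma\le\epsilon_j\Big(3+450\,\frac{X_j+X_j'}{\omega_j}\Big).\tag{11}
$$

Given the history before run $j$, the second moment of $X_j$ is at most $\omega_j^2$. By the definition of $b^*$,

$$
\mathbb EX_j'\le\kappa\Big(\frac1{b_j}+\frac\tau{b_j^2}\Big)\le2\omega\,\frac{b^*}{b_j}\le2\cdot6^{-j}\omega_j .
$$

We also have $\Gamma\le2\epsilon_J$ surely. To see this, let $g$ be the shortest vector in the closed convex hull of the gradients within distance $\delta_J$ of $w_0$. Each of these gradients has inner product at least $\|g\|^2$ with $g$. If $g\ne0$, moving a distance $\delta_J$ along $-g$ therefore lowers $f$ by at least $\delta_J\|g\|$. So $\|g\|\le\Delta/\delta_J\le\epsilon_J$, and (10) applies.

Let $j^*$ be the first $j<J$ with $X_j'\le\omega_j$, or $J$ if there is none. The event $\{j^*\ge j\}$ is determined before run $j$. By Markov's inequality for run $j-1$, its probability is at most $12\cdot6^{-j}$, a bound that is trivial for $j=0$. On $\{j^*=j<J\}$, (11) gives $\Gamma\le\epsilon_j(453+450X_j/\omega_j)$. Therefore

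$$
\mathbb E\Gamma^2\le\sum_{j=0}^J\Pr[j^*\ge j]\,(903\epsilon_j)^2\le12\,(903\epsilon)^2\sum_{j\ge0}(2/3)^j=(5418\epsilon)^2 .
$$

For general $\epsilon\le\omega$, apply this to the number $\epsilon'\in(\epsilon/10836,\,\epsilon/5418]$ for which $\omega/\epsilon'$ is a power of two. This changes $T^*$ by at most a universal factor. ∎

### C. A hard objective

Let $\operatorname{prog}_\gamma(z)$ be the largest $j$ with $|z[j]|>\gamma$, or $0$ if there is none. We start from the function of Carmon et al. [16] on $\mathbb R^M$,

$$
F(y)=-\Psi(1)\Phi(y_1)+\sum_{k=2}^M\big[\Psi(-y_{k-1})\Phi(-y_k)-\Psi(y_{k-1})\Phi(y_k)\big].
$$

Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-x^2/2}dx$, while $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise. By [17, Lemma 2]:

- **(F1)** $F(0)-\inf F\le12M$, the gradient $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- **(F2)** $\partial_kF(y)=0$ for $k>\operatorname{prog}_{1/2}(y)+1$.
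- **(F3)** If $|y_M|\le1$, then $|\partial_kF(y)|>1$ for some $k$.

Moreover, $y_k\partial_kF(y)$ is bounded, because $\Psi$, $\Phi$, $s\Psi'(s)$ and $s\Phi'(s)$ are bounded.

We replace each coordinate of $F$ by $K$ coordinates that must be discovered in order. We then embed the result using the soft projection $\rho$ of [16].

**Lemma 2.** *Let $M,K\ge1$ be integers, $N=MK$ and $\delta=10^{-3}$. There are $\gamma,R>0$ and a smooth $H:\mathbb R^N\to\mathbb R$ with the following properties. For any $U\in\mathbb R^{d\times N}$ with orthonormal columns, put*

$$
\rho(w)=\frac{w}{\sqrt{1+\|w\|^2/R^2}},\qquad z(w)=U^\top\rho(w),\qquad f_U(w)=H(z(w))+\tfrac1{10}\sqrt{R^2+\|w\|^2}.
$$

*(a) $\|\nabla H\|_\infty\le60\sqrt K$, and $\partial_jH(z)=0$ for $j>\operatorname{prog}_\gamma(z)+1$.*

*(b) $f_U$ satisfies (A1) with $w_0=0$, $\Delta=12M$ and $\omega=60\sqrt K$. Also $\|\nabla f_U\|\le23\sqrt M+30\sqrt K$. If $K=1$, then $f_U$ is $153$-smooth.*

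*(c) If $\operatorname{prog}_\gamma(z(w))<N$, then $\|\nabla f_U(w)\|_\delta\ge1/20$.*

*Proof.* **Construction.** Index coordinates by pairs $(k,j)\in[M]\times[K]$ in lexicographic order. Put $a_{k,j}=\sqrt K\,z[k,j]$ for $j<K$, and $a_{k,K}=y_k=z[k,K]$. Let $0<\mu\le1/(32K^2)$, to be fixed below, and let $\gamma=\mu/\sqrt K$.

Choose smooth odd functions $\psi_j$ with $0\le\psi_j'\le1$, such that $\psi_j'(s)=1$ for $|s|\le(4j-1)\mu$ and $\psi_j'(s)=0$ for $|s|\ge4j\mu$. Then $|\psi_j|\le4j\mu$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $(-\frac14,\frac14)$. Let $\Theta_k=\prod_{l\ge k}\chi(y_l)$. A similar smoothed indicator is used in [17].

For $K=1$ take $H=F$. For $K\ge2$ define

$$
\begin{aligned}
q_{k,1}&=a_{k,1},\qquad q_{k,j}=a_{k,j}+\psi_j(q_{k,j-1}-a_{k,j})\quad(1<j<K),\\
h_k&=y_k+\Theta_k\,\psi_K(q_{k,K-1}-y_k),\qquad H(z)=F(h_1,\dots,h_M).
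\end{aligned}
$$

Note that $|h_k-y_k|\le4K\mu$ and $H(0)=F(0)$. In the next three steps we assume $K\ge2$. For $K=1$ their conclusions follow directly from the properties of $F$, with $A=B=0$.

**Order of discovery.** Let $(k,j)$ be the index that follows $\operatorname{prog}_\gamma(z)$. From this index on, every $a$ has magnitude at most $\mu$. So for $l\ge k$ we have $|h_l|\le1/2$, and $\chi(y_l)=1$ near $z$. By (F2), only $h_1,\dots,h_k$ contribute to $\nabla H(z)$. Near $z$, none of these depends on a block after $k$, and only $h_k$ depends on block $k$.

If $j<K$, then $|q_{k,j}|\le(4j+1)\mu$. By induction, each later $\psi$ in block $k$ receives an argument of magnitude at most $(4j+2)\mu$. This is strictly inside the range where it is the identity, so $h_k=q_{k,j}$ near $z$. Whether or not $j<K$, all partial derivatives after $(k,j)$ thus vanish. This is the second part of (a).

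**The gradient of $H$.** Let $\iota$ embed $\mathbb R^M$ into the coordinates $(k,K)$. By the chain rule,

$$
\nabla H(z)=\iota\nabla F(y)+A(z)+B(z),\tag{12}
$$

where, omitting the arguments of $\psi_K$ and $\psi_K'$,

$$
A=\sum_k\partial_kF(h)\,\Theta_k\,\psi_K'\,\nabla(q_{k,K-1}-y_k),\qquad
B=\iota\big(\nabla F(h)-\nabla F(y)\big)+\sum_k\partial_kF(h)\,\psi_K\,\nabla\Theta_k .
$$

As $\mu\to0$, the term $B$ tends to zero uniformly. Fix $\mu$ so that $\|B\|\le0.01$.

If term $k$ of $A$ is nonzero, then $\Theta_k\ne0$, so $|h_l|\le1/2$ for all $l\ge k$. Together with (F2), this forces $k=\operatorname{prog}_{1/2}(h)+1$. Thus $A$ has at most one nonzero term.

Since $0\le\psi_j'\le1$, the recursion expresses $\nabla q_{k,K-1}=\sum_{j<K}\alpha_j\nabla a_{k,j}$ as a convex combination. Therefore $\|A\|\le23\sqrt{K+1}\le29\sqrt K$. With (12), this completes (a).

Let $\pi_k$ have entries $K^{-1/2}$ at $(k,j)$ for $j<K$, entry $1$ at $(k,K)$, and zeros elsewhere. Then $\|\pi_k\|\le\sqrt2$, and $\langle\nabla a_{k,j},\pi_k\rangle=1$ for every $j\le K$. It follows that $\langle A,\pi_k\rangle=0$, so

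$$
|\langle\nabla H(z),\pi_k\rangle-\partial_kF(y)|\le0.015 .\tag{13}
$$

**Boundedness of $\langle\nabla H(z),z\rangle$.** This quantity equals

$$
\sum_k\partial_kF(h)\,y_k+\sum_k\partial_kF(h)\,\psi_K\,\langle\nabla\Theta_k,z\rangle+\langle A,z\rangle .
$$

The first sum is bounded because $h_k\partial_kF(h)$ and $h_k-y_k$ are. The second is bounded because $s\chi'(s)$ is.

For the third, note that $\langle\nabla(q_{k,K-1}-y_k),z\rangle=\sum_j\alpha_j(a_{k,j}-y_k)$. If $\alpha_j\psi_K'\ne0$, then every $\psi_l'$ with $j<l\le K$ is nonzero at its argument. For these $l$, both $a_{k,l-1}$ and $a_{k,l}$ are within $4K\mu$ of $q_{k,l-1}$. So $|a_{k,j}-y_k|\le8K^2\mu\le1$, and $|\langle A,z\rangle|\le23$.

**Proof of (b).** From here on, the constants in $\mathcal O(\cdot)$ depend on $H$ but not on $R$, $U$ or $d$, and we take $R$ large. Write $\rho(w)=s(w)w$. Its Jacobian $\mathsf J(w)=sI-s^3ww^\top/R^2$ has eigenvalues $s$ and $s^3$ and is $\mathcal O(1/R)$-Lipschitz. We have

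$$
\nabla f_U(w)=\mathsf J(w)U\nabla H(z)+\frac{\rho(w)}{10R}.\tag{14}
$$

For $z'=z(w')$, it follows that $\|z-z'\|\le\|w-w'\|$. Since $\nabla H$ is bounded,

$$
\|\nabla f_U(w)-\nabla f_U(w')\|\le\|\nabla H(z)-\nabla H(z')\|+\mathcal O(\|w-w'\|/R).
$$

If $\|w-w'\|\le\delta$, then by (12) this is at most $0.152+58\sqrt K+0.02+\mathcal O(1/R)\le60\sqrt K$. If $K=1$, it is at most $153\|w-w'\|$ for all $w,w'$. The bounds on the initial gap and the gradient norm follow from (F1), (12) and (14).

**Proof of (c).** It suffices to find a unit vector whose inner product with $\nabla f_U(w')$ is at least $1/20$ for all $\|w'-w\|\le\delta$.

Suppose $\|w\|\le R$. By (F3), there are an index $k$ and a sign with $\pm\partial_kF(y)>1$. The vector $x=\pm\mathsf J(w)^{-1}U\pi_k$ has norm at most $2^{3/2}\sqrt2=4$. By (F1), (13) and (14),

$$
\langle\nabla f_U(w'),x\rangle\ge1-0.152-0.015-0.4-\mathcal O(1/R)\ge0.4 ,
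$$

so $x/\|x\|$ works.

Suppose instead $\|w\|>R$. Since $\langle\nabla H(z'),z'\rangle$ is bounded,

$$
\Big\langle\nabla f_U(w'),\frac{w'}{\|w'\|}\Big\rangle=\frac{s(w')^2\langle\nabla H(z'),z'\rangle}{\|w'\|}+\frac{\|\rho(w')\|}{10R}\ge\frac1{10\sqrt2}-\mathcal O(1/R).
$$

Replacing $w'/\|w'\|$ by $w/\|w\|$ costs a further $\mathcal O(1/R)$, so $w/\|w\|$ works. ∎

### D. Proof of Theorem 2

Changing the units of length and of gradient leaves $T^*$ unchanged. We may therefore assume $w_0=0$, $\delta=10^{-3}$ and $\epsilon=1/40$. Then $\omega\ge60$ and $\Delta\ge12$.

Apply Lemma 2 with $K=\lfloor(\omega/60)^2\rfloor$ and $M=\lfloor\Delta/12\rfloor$. Part (b) gives (A1) and, in the original units, the last two assertions of the theorem. Since $Nb^*$ is at least a universal multiple of $T^*$, we may choose $c$ so that $T\le Nb^*/4$.

Split $\mathbb R^d$ into $N$ orthogonal blocks of dimension $d'$. Draw the columns $\theta_1,\dots,\theta_N$ of $U$ independently, with $\theta_j$ uniform on the unit sphere of block $j$. Let $f=f_U$ and $z_t=z(w_t)$. By (14),

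$$
\nabla f(w_t)=\sum_{j=1}^Nc_{t,j}\theta_j+c_{t,0}\,w_t ,\tag{15}
$$

where all coefficients are functions of $w_t$ and $z_t$. By Lemma 2(a), $|c_{t,j}|\le\omega$ for $j\ge1$, and $c_{t,j}=0$ for $j>\operatorname{prog}_\gamma(z_t)+1$.

In each of two instances we will designate certain iterations as *releases*. Let $\ell_t$ be the number of releases before iteration $t$. Call $t$ *regular* if $\operatorname{prog}_\gamma(z_s)\le\ell_s$ for all $s\le t$.

**Instance I: $b^*=\sigma^2/(n\omega^2)$.** Let $Q$ be the identity and $p=\omega^2/\sigma^2\le1$. Following [17], each worker multiplies the term $j=\operatorname{prog}_\gamma(z_t)+1$ of (15), if there is one, by an independent Bernoulli($p$) variable divided by $p$. This satisfies (A2).

A release is an iteration in which some worker draws a one. Then $\mathbb E\ell_T\le npT=T/b^*\le N/4$, so $\Pr[\ell_T\ge N]\le1/4$.

**Instance II: all other cases.** Gradients are exact, so all workers behave identically. Let $V_t$ be the span of $w_s,\hat r_s$ for $s\le t$ and of $\tilde u_s$ for $s<t$. The code outputs the orthogonal projection of $u_t$ onto $V_t$ if $\operatorname{dist}(u_t,V_t)\le\kappa$. Otherwise it outputs $u_t$, and $t$ is a release. Thus $\|e_t\|\le\kappa$ always.

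We claim that for regular $t$ with $\ell_t<N$,

$$
\theta_1,\dots,\theta_{\ell_t}\in V_t,\qquad g_t,v_t,u_t,e_t\in V_t+\mathbb R\,\theta_{\ell_t+1}.
$$

This follows by induction. The second statement follows from the first, (15), (3) and the induction hypothesis. At a release, $\tilde u_t=u_t$ lies in $V_t+\mathbb R\theta_{\ell_t+1}$ but not in $V_t$. Hence $\theta_{\ell_t+1}\in V_{t+1}$, which continues the first statement.

Let $t_0$ be a release, or $t_0=-1$. Then $v_{t_0}\in V_{t_0+1}$ and $e_{t_0}=0$. Consider regular $t=t_0+m$, up to and including the next release. The spaces $V_t$ increase, and $\operatorname{dist}(g_t,V_t)\le\omega$. So (3) gives $\operatorname{dist}(v_t,V_t)\le\omega(1-\beta^m)$, and then

$$
\operatorname{dist}(u_t,V_t)\le\omega\sum_{l=1}^m(1-\beta^l)\le\omega\min\{m,\,(1-\beta)m^2\}.
$$

A release requires this distance to exceed $\kappa$, and hence $m\ge b^*$. Consequently $\ell_{t+1}\le T/b^*<N$ for every regular $t<T$. This also maintains the condition $\ell_t<N$ in the induction.

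**All iterations are regular with probability at least $3/4$.** Fix $j$. Condition on the master's randomness, the Bernoulli variables, and all $\theta_l$ with $l\ne j$. Consider an observer who learns about $\theta_j$ only by asking for inner products $\langle\theta_j,x\rangle$. The observer simulates the system, storing each worker vector as $x+\alpha\theta_j$ with $x$ and $\alpha$ known.

Asking about $w_t$ determines $z_t$, and hence the gradients in this form. In Instance II the observer also asks about $\hat r_t$, $\tilde u_{t-1}$ and the known part of $u_t$. These answers determine the projection of $u_t$ onto $V_t$ and its distance from $V_t$. The observer can thus compute every message explicitly, unless the message is an unquantized $u_t^i$ with $\alpha\ne0$. In that event the observer stops. It asks at most $4T$ questions.

Suppose $t<T$ is the first irregular iteration, with $|z_t[j]|>\gamma$ and $j>\ell_t$. We check that the observer for $j$ has not stopped before $t$.

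- In Instance I, a gradient at time $s<t$ has a nonzero coefficient on $\theta_j$ only if $j\le\ell_{s+1}$. Since $\ell_{s+1}\le\ell_t<j$, every $\alpha$ is zero.
- In Instance II, a release at $s<t$ has $\ell_s+1\le\ell_t<j$. So $c_{s',j}=0$ for all $s'\le s$, and $u_s$ has $\alpha=0$.

The observer therefore asks about $w_t$. Let $\mathcal W$ be the span of the block-$j$ components of its questions. Since $\|\rho(w_t)\|<R$, the projection of $\theta_j$ onto $\mathcal W$ has norm greater than $\gamma/R$.

On the other hand, orthonormalize these components in order and pad them to $4T$ vectors. Given the previous answers, the remaining part of $\theta_j$ is uniform on a sphere in their orthogonal complement. The answers thus have the law of the first $4T$ coordinates of a uniform unit vector. So the squared projection has mean at most $4T/d'$.

By Markov's inequality and a union bound over $j$, some $t<T$ is irregular with probability at most $4TNR^2/(\gamma^2d')$. This is at most $1/4$ for large $d'$.

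**Conclusion.** In either instance, with probability at least $1/2$, all $t<T$ are regular and $\ell_T<N$. Lemma 2(c) then gives $\|\nabla f(w_t)\|_\delta\ge1/20=2\epsilon$ for every $t<T$. Since this probability is an average over $U$, some fixed $U$ attains it. ∎

*Remark.* Suppose that $\beta=0$, the predictor is zero and $16\Delta\epsilon\le\omega^2\delta$, so that $\|\nabla f\|\le\omega$. Instance II may then use the memoryless code $Q(u)=u\,\mathbf 1\{\|u\|>\kappa\}$, with a release at each nonzero output. Releases are at least $\kappa/\omega$ iterations apart, because $\|u_{t_0+m}\|\le m\omega$. The observer argument applies with $V_t$ replaced by $\{0\}$. The term $G\kappa$ in Corollary 2 is therefore necessary even for this fixed dead-zone quantizer.
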